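# Emergence of quantum state designs in the XX chain from random block-product states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measuring the complement of a nearly maximally mixed subsystem in a Haar-random basis produces approximate quantum state designs. For local Hamiltonians and the computational basis, this behaviour is usually attributed to chaos. We prove that it occurs in two free-fermion models, the open XX chain and the open critical Ising chain. The initial state is a product of independent Haar-random states on cells of a fixed, sufficiently large size (620 spins suffice). For $n$ spins, most such states and most times in any window $[0,T]$ with $T\ge n\ln^2n$, the computational basis induces an $O(n^{-1/4})$-approximate $k$-design, for any fixed $k$ and any given subsystem of fixed size. Some condition on the cells is necessary: with single-spin cells, a four-spin subsystem of the XX chain thermalizes but stays bounded away from a 2-design.

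---

Consider $n$ spins in a pure state $|\Psi\rangle$ and a subsystem $A$ of $N_A$ spins, with dimension $d=2^{N_A}$. Measuring the other spins in the computational basis gives an outcome $z$ with probability $p_z$ and leaves $A$ in a pure state $|\psi_z\rangle$. This ensemble has moment operators
$$M^{(k)}_{\Psi}=\sum_z p_z\,|\psi_z\rangle\langle\psi_z|^{\otimes k}.$$
It is an *$\epsilon$-approximate $k$-design* if $D(M^{(k)}_\Psi,M^{(k)}_{\rm Haar})\le\epsilon$, where $D$ is the trace distance and $M^{(k)}_{\rm Haar}$ is the moment operator of uniformly random pure states. The case $k=1$ is thermalization to infinite temperature. Convergence for all $k$ is called *deep thermalization* [1–3].

Wilming and Roth [4] showed that the first property implies the second for most bases of a large complement (see also Ref. [5]). Those bases are highly nonlocal. They asked whether designs provably emerge in the computational basis under the long-time evolution of generic local Hamiltonians.

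For the computational basis, proofs are known when the global state is drawn from a design [2, 6], and for dual-unitary circuits [7, 8]. The results for time-independent Hamiltonians [6, 9] assume no-resonance conditions and express the limit through the diagonal ensemble. Identifying that limit with the Haar ensemble requires further input.

Here we give an unconditional proof for two specific nearest-neighbour Hamiltonians,
$$H_{\rm XX}=\frac12\sum_{j=1}^{n-1}(X_jX_{j+1}+Y_jY_{j+1})+h\sum_{j=1}^nZ_j,\qquad H_{\rm Is}=\frac12\sum_{j=1}^{n-1}X_jX_{j+1}+\frac12\sum_{j=1}^nZ_j,$$
where $h\in\mathbb R$ is arbitrary. Divide the chain into $N=n/b$ *cells* of $b$ consecutive spins and put $q=2^b$. A *random block-product state* is $|x\rangle=|x_1\rangle\otimes\cdots\otimes|x_N\rangle$, with independent Haar-random unit vectors $x_c\in\mathbb C^q$.

**Theorem 1.** *Fix $b\ge620$, $N_A,k\in\mathbb N$ and $0<\Delta<1$. There is a constant $C=C(b,N_A,k,\Delta)$ with the following property. Let $n$ be a multiple of $b$, let $H$ be $H_{\rm XX}$ or $H_{\rm Is}$, let $A$ be any set of $N_A$ spins, and let $T\ge n\ln^2n$. Draw a random block-product state $|x\rangle$ and an independent uniform time $t\in[0,T]$. Then, with probability at least $1-\Delta$, the post-measurement ensemble of $e^{-iHt}|x\rangle$ is an $\epsilon$-approximate $k$-design with*
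$$\epsilon\le C\,n^{-1/4}.$$

The ensemble here belongs to one initial state and one time. Its only randomness is the measurement outcome. The error vanishes while $b$ stays fixed, and $A$ may contain many cells, in which case all post-measurement states at $t=0$ are product states across those cells. The design is therefore created by the dynamics. The long-time limit $T\to\infty$ is included.

To our knowledge, this is the first unconditional proof that a fixed finite-range Hamiltonian produces designs of every order, at typical late times, from states of bounded entanglement range. It does not cover generic interacting Hamiltonians, and we have not optimized the number 620.

*Integrability and the initial state.* Both Hamiltonians are quadratic in fermions and violate the no-resonance conditions. Earlier work on their deep thermalization, and that of related models, starts from Gaussian states and finds ensembles of Gaussian states [10–13]. Non-Gaussian initial data might seem irrelevant, because free evolution typically makes reduced density matrices Gaussian [14]. Theorem 1 shows that such data can change the post-measurement ensemble completely. Indeed, the same Hamiltonian behaves differently for single-spin cells.

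**Proposition 2.** *Let $H=H_{\rm XX}$, $b=1$ and $A=\{1,2,3,4\}$. With $x$ and $t$ drawn as in Theorem 1, $\mathbb E\,D(M^{(1)},M^{(1)}_{\rm Haar})\to0$ as $n\to\infty$. However, $D(M^{(2)},M^{(2)}_{\rm Haar})\ge1/136$ for all $x$ and $t$.*

The obstruction is the hidden Gaussian structure of single-spin product states, which also makes them easy inputs for matchgate simulation [15]. The closest results with non-Gaussian inputs concern the output probabilities of *random* free-fermion unitaries: anticoncentration [16, 17] and higher moments [18]. In Theorem 1 there is no such group average. We replace it by a deterministic condition on the motion of one particle.

Let $\gamma_{2j-1}=Z_1\cdots Z_{j-1}X_j$ and $\gamma_{2j}=Z_1\cdots Z_{j-1}Y_j$ be the Majorana operators. A unitary $U$ is *Gaussian* if $U\gamma_\mu U^\dagger=\sum_\nu O_{\nu\mu}\gamma_\nu$ for a real orthogonal matrix $O$. The probability that mode $\mu$ arrives at site $j$ is
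$$P_{j\mu}=O_{2j-1,\mu}^2+O_{2j,\mu}^2 .$$
The columns of $P$ sum to 1 and its rows to 2. Write $\mathsf E$ for an all-ones matrix, and fix
$$\zeta=2^{-14},\qquad\kappa=2^{-22}.$$
For $K\ge1$, we call $U$ *$K$-delocalizing* if
$$\max_\mu\sum_jP_{j\mu}^2\le\frac Kn\qquad\text{and}\qquad\|P-\mathsf E/n\|^2\le\frac\zeta K ,\tag{1}$$
where $\|\cdot\|$ is the operator norm.

**Theorem 3.** *Let $b\ge620$ and let $U$ be a $K$-delocalizing Gaussian unitary. For a random block-product state and any set $A$ of $N_A$ spins,*
$$\mathbb E_x\,D\big(M^{(k)}_{U|x\rangle},M^{(k)}_{\rm Haar}\big)\le C(b,N_A,k)\,2^{K/2}\,n^{-1/4}.$$

*Underlying intuition.* Define the unnormalized post-measurement vectors
$$v_z(x)=2^{n/2}\,(\mathbb 1_A\otimes\langle z|)\,U|x\rangle\in\mathbb C^d .$$
In Ref. [4], invariance of the random basis makes such vectors isotropic. Here there is no exact invariance, but $v_z$ is linear in each $x_c$. It is therefore an eigenfunction of a Laplacian on a product of spheres, and its distribution is controlled by its gradient.

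Let $x'$ arise from $x$ by picking one cell uniformly and replacing its state by a uniformly random orthogonal unit vector. The Gram matrix of the gradient of $v_z$ is proportional to
$$\Gamma_z(x)=\mathbb E_{x'}\,v_z(x')v_z(x')^\dagger,\qquad\text{and we put}\quad g_z=\operatorname{Tr}\Gamma_z/d .$$
If $\Gamma_z\approx g_z\mathbb 1$ and $g_z$ varies slowly with $x$, then $v_z$ behaves like $\sqrt{g_z}$ times an isotropic Gaussian vector. The factor $g_z$ may retain information about conserved quantities, since it drops out on normalization.

Both requirements involve only two copies of the state, whatever $k$ is. This mechanism comes from fourth moment theorems and Stein's method [19–21]. The main work is to control the two-copy quantities for a deterministic evolution. We state the steps as four lemmas, proved in the appendices.

*From two copies to all orders.* For a function $F$ of $x$, let
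$$|\nabla F|^2=\frac1{2(q-1)N}\sum_{c=1}^N\sum_e(\partial_{c,e}F)^2,$$
where $\partial_{c,e}$ differentiates $x_c$ in the direction $e$, and $e$ runs through a real orthonormal basis of the complex orthogonal complement of $x_c$. With $z$ uniformly distributed, set
$$\eta=\mathbb E_{x,z}\big[\|\Gamma_z-g_z\mathbb 1\|_2^2+|\nabla g_z|^2\big].$$

**Lemma 4 (Isotropy).** *For every unitary $U$ and every $b$,*
$$\mathbb E_xD\big(M^{(k)}_{U|x\rangle},M^{(k)}_{\rm Haar}\big)\le C(N_A,k)\,\big(\eta+N^{-1/2}\big)^{1/2}.$$

For a Pauli string $\tau$, let $|\tau|$ be the number of cells on which it acts nontrivially. Expand $U\tau U^\dagger$ in Pauli strings. Let $\theta(\tau)$ be the sum of the squared coefficients of the strings that are diagonal outside $A$. Let $\theta'(\tau)$ be the part of that sum coming from strings that are nontrivial on $A$. For a uniformly random computational basis state $|y\rangle$ of the whole chain, let $\rho_{y,R}$ be the reduced state of $U^\dagger|y\rangle$ on a set $R$ of cells. Define
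$$\mathcal S_1=\sum_{|\tau|\le\kappa N}\Big(\frac2q\Big)^{|\tau|}\Big[\theta'(\tau)+\frac{\theta(\tau)}{\sqrt N}\Big],\qquad \mathcal S_2=\sum_{\kappa N<|R|\le N/2}\mathbb E_y\operatorname{Tr}\rho_{y,R}^2 .$$

**Lemma 5 (Small operators and large regions).** *For every unitary $U$ and every $b$, we have $\eta\le C(N_A)(\mathcal S_1+\mathcal S_2)$.*

*The case of free fermions.* For a Gaussian unitary, $\theta$ is a sum of squared minors of $O$. We bound the small minors by permanents, which replaces the fermions by independent classical particles, and sum the resulting diagrams. Large minors and purities are controlled through the covariance matrix.

**Lemma 6 (Many-body estimate).** *If $b\ge620$ and $U$ is a $K$-delocalizing Gaussian unitary, then $\mathcal S_1\le C(b,N_A)\,2^Kn^{-1/2}$ and $\mathcal S_2\le2^{1-\kappa N}$.*

**Lemma 7 (One-body estimate).** *Let $U=e^{-iHt}$ with $H=H_{\rm XX}$ or $H_{\rm Is}$, and let $t$ be uniform in $[0,T]$ with $T\ge n\ln^2n$ and $n\ge2$. For a universal constant $C_0\ge1$,*
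$$\mathbb E_t\max_\mu\sum_jP_{j\mu}^2\le\frac{C_0}n,\qquad\mathbb E_t\|P-\mathsf E/n\|^4\le\frac{C_0}{\ln n}.$$

*Proof of Theorems 1 and 3.* Lemmas 5 and 6 give $\eta\le C2^Kn^{-1/2}$, so Theorem 3 follows from Lemma 4.

For Theorem 1, take $K=3C_0/\Delta$. By Lemma 7 and Markov's inequality, the first condition in (1) fails with probability at most $\Delta/3$. The second fails with probability at most $C_0K^2/(\zeta^2\ln n)$, which is below $\Delta/3$ for $n\ge n_0(\Delta)$. At all other times, Theorem 3 and Markov's inequality give $\epsilon\le Cn^{-1/4}$, except for a set of $x$ of probability at most $\Delta/3$. Since trace distances are at most 1, enlarging $C$ covers $n<n_0$. ∎

*Conclusions.* A clean, integrable, nearest-neighbour Hamiltonian can produce designs of every order in the computational basis. For Gaussian dynamics acting on random cells of sufficiently large fixed size, the one-body condition (1) is enough. Proposition 2 shows that local thermalization does not by itself decide the matter.

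We do not know the smallest admissible cell size. Our times grow with $n$, so the opposite order of limits, $n\to\infty$ before $t\to\infty$, remains open, as does the question of Ref. [4] for generic interacting Hamiltonians. Lemmas 4 and 5 hold for arbitrary unitaries and give a sufficient two-copy criterion in that case too.

## References

[1] J. Choi et al., Nature **613**, 468 (2023).

[2] J. Cotler et al., PRX Quantum **4**, 010311 (2023).

[3] D. K. Mark, M. Endres, M. Ippoliti, W. W. Ho and S. Choi, arXiv:2609.30248.

[4] H. Wilming and I. Roth, arXiv:2202.01669.

[5] S. Goldstein, J. L. Lebowitz, C. Mastrodonato, R. Tumulka and N. Zanghì, Commun. Math. Phys. **342**, 965 (2016).

[6] W.-K. Mok, T. Haug, W. W. Ho and J. Preskill, arXiv:2601.00266.

[7] W. W. Ho and S. Choi, Phys. Rev. Lett. **128**, 060601 (2022).

[8] P. W. Claeys and A. Lamacraft, Quantum **6**, 738 (2022).

[9] D. K. Mark et al., Phys. Rev. X **14**, 041051 (2024).

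[10] M. Lucas, L. Piroli, J. De Nardis and A. De Luca, Phys. Rev. A **107**, 032215 (2023).

[11] M. Bejan, B. Béri and M. McGinley, arXiv:2412.01884.

[12] A. Russotto, K. Klobas, P. Calabrese and B. Bertini, arXiv:2610.10279.

[13] N. Sun and P. Zhang, arXiv:2610.01209.

[14] M. Gluza, C. Krumnow, M. Friesdorf, C. Gogolin and J. Eisert, Phys. Rev. Lett. **117**, 190602 (2016).

[15] D. J. Brod, Phys. Rev. A **93**, 062332 (2016).

[16] M. Oszmaniec, N. Dangniam, M. E. S. Morales and Z. Zimborás, PRX Quantum **3**, 020328 (2022).

[17] N. Mathur and I. Kerenidis, arXiv:2609.40100.

[18] C. Cao, Y. Tang and J. Eisert, arXiv:2610.05093.

[19] D. Nualart and G. Peccati, Ann. Probab. **33**, 177 (2005).

[20] E. Meckes, Trans. Amer. Math. Soc. **361**, 5377 (2009).

[21] I. Nourdin, D. Nualart and G. Peccati, Ann. Probab. **44**, 1 (2016).

[22] N. Linial, A. Samorodnitsky and A. Wigderson, Combinatorica **20**, 545 (2000).

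[23] G. P. Egorychev, Adv. Math. **42**, 299 (1981); D. I. Falikman, Math. Notes **29**, 475 (1981).

[24] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Theorem 6.1.1.

[25] E. M. Rains, IEEE Trans. Inf. Theory **44**, 1388 (1998).

[26] L. J. Landau, J. London Math. Soc. **61**, 197 (2000).

## Appendix A: Auxiliary lemmas

In each appendix, $C$ denotes a constant that may change between lines and depends only on the parameters allowed in the statement being proved.

**Lemma 8 (Determinants and permanents).** *A real $\ell\times\ell$ matrix $M$ satisfies $(\det M)^2\le e^\ell\operatorname{per}(M_{ij}^2)$.*

*Proof.* We use matrix scaling, as in Ref. [22]. By continuity, assume that no entry vanishes. Both sides change by the same factor when a row or column is rescaled. By Sinkhorn's theorem we may thus assume that $(M_{ij}^2)$ is doubly stochastic. Then $(\det M)^2\le1$ by Hadamard's inequality, while a doubly stochastic matrix has permanent at least $\ell!/\ell^\ell\ge e^{-\ell}$ [23]. ∎

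**Lemma 9 (Quadratic forms).** *If $Q$ is real symmetric with $0\le Q\le\mathbb 1$ and $y$ is uniform in $\{\pm1\}^n$, then $\mathbb E\,e^{-y^TQy/16}\le e^{-0.03\operatorname{Tr}Q}$.*

*Proof.* Write $y^TQy=\operatorname{Tr}Q+y^TQ_0y$, where $Q_0$ is the off-diagonal part. Then $\|Q_0\|\le1$ and $\operatorname{Tr}Q_0^2\le\operatorname{Tr}Q$. The decoupling inequality [24] states that $\mathbb EF(y^TQ_0y)\le\mathbb EF(4y^TQ_0y')$ for convex $F$ and an independent copy $y'$. Apply it to $F(s)=e^{-s/16}$. Since $\cosh s\le e^{s^2/2}$, replacing $y$ and then $y'$ by standard Gaussian vectors can only increase the result. Hence
$$\mathbb E\,e^{-y^TQ_0y/16}\le\det(\mathbb 1-Q_0^2/16)^{-1/2}\le e^{0.52\operatorname{Tr}Q/16}.\qquad∎$$

**Lemma 10 (Time averages).** *Let $F(t)=\sum_\alpha e^{i\omega_\alpha t}$ be a finite sum that is nonnegative for all real $t$. Up to universal constant factors, its average over $[0,T]$ equals $\#\{\alpha:|\omega_\alpha|\le1/T\}$. In particular, this average is at most $C$ times the average over $[0,S]$ whenever $S\le T$.*

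*Proof.* The function $F$ is even. For the upper bound, integrate it against $\operatorname{sinc}^2(t/2T)$, whose Fourier transform is $2\pi T(1-T|\omega|)_+$. For the lower bound, integrate against $(1-|t|/T)_+$, whose Fourier transform is $T\operatorname{sinc}^2(\omega T/2)\ge0$. ∎

## Appendix B: Proof of Lemma 4

Let $F$ be real-linear in each $x_c$ and let $G$ be continuously differentiable. Then
$$\mathbb E_x[FG]=\mathbb E_x[\nabla F\cdot\nabla G].\tag{2}$$
Indeed, $F$ has eigenvalue $-(2q-1)$ for the Laplacian of the $c$-th sphere. The phase direction $ix_c$, which our gradient omits, accounts for $-1$. Integrating by parts and averaging over $c$ gives (2).

For $w\in\mathbb C^d$, summing over a basis $\{e,ie\}$ of each $x_c^\perp$ gives
$$|\nabla\operatorname{Re}(w^\dagger v_z)|^2=\tfrac12\,w^\dagger\Gamma_zw .\tag{3}$$
Identify $\mathbb C^d$ with $\mathbb R^{2d}$. By (3), the gradients of the real coordinates $v_{z,a}$ have as Gram matrix the real form of $\Gamma_z/2$. In particular, $\sum_a|\nabla v_{z,a}|^2=dg_z$. Also $\mathbb E_z|v_z|^2=d$ and $\mathbb E_zg_z=1$ for every $x$.

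Fix a Hermitian $V$ on $(\mathbb C^d)^{\otimes k}$ with $\|V\|\le1$, and define
$$\varphi(v)=|v|^2\operatorname{Tr}\Big[V\Big(\frac{(vv^\dagger)^{\otimes k}}{|v|^{2k}}-M^{(k)}_{\rm Haar}\Big)\Big],\qquad\varphi(0)=0 .$$
This function is homogeneous of degree two and smooth away from 0. It is therefore $C^1$, with $|\partial\varphi(v)|\le C|v|$ and bounded Hessian. Its average over every centred sphere vanishes. We need to bound
$$\Phi(x)=\mathbb E_z\varphi(v_z(x))=d\operatorname{Tr}\big[V\big(M^{(k)}_{U|x\rangle}-M^{(k)}_{\rm Haar}\big)\big].$$

By Cauchy–Schwarz, $\Phi$ has a gradient of norm at most $C$ as a function of the unit vector $|x\rangle\in\mathbb C^{2^n}$. The vectors $\partial_{c,e}|x\rangle$ are real-orthonormal, so
$$|\nabla\Phi|\le CN^{-1/2}.\tag{4}$$

Let $\xi$ be a centred Gaussian vector in $\mathbb R^{2d}$ with covariance $\mathbb 1/2$. For $g>0$, put
$$F(v,g)=\int_0^1\mathbb E_\xi\,(\partial\varphi)\big(sv+\sqrt{(1-s^2)g}\,\xi\big)\,ds .$$
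This vector field is $C^1$ and satisfies
$$|F|\le C(|v|+\sqrt g),\qquad\|\partial_vF\|\le C,\qquad|\partial_gF|\le C/\sqrt g .$$
The function $s\mapsto\mathbb E_\xi\varphi(sv+\sqrt{(1-s^2)g}\,\xi)$ runs from 0 to $\varphi(v)$. Differentiating it and using Gaussian integration by parts gives
$$\varphi(v)=v\cdot F(v,g)-\tfrac g2\operatorname{div}_vF(v,g).$$

Insert $v=v_z(x)$ and $g=g_z(x)+\varepsilon$ with $\varepsilon>0$, multiply by $\Phi$, and apply (2) to each coordinate $v_a$:
$$\mathbb E_x[\varphi(v)\Phi]=\mathbb E_x\Big[\Phi\sum_{a,a'}\partial_{a'}F_a\big(\nabla v_a\cdot\nabla v_{a'}-\tfrac g2\delta_{aa'}\big)+\Phi\sum_a\partial_gF_a\,\nabla v_a\cdot\nabla g+\sum_aF_a\,\nabla v_a\cdot\nabla\Phi\Big].$$
In the second term, the factor $g^{-1/2}$ is cancelled by $|\nabla v_a|\le\sqrt{dg}$. Use (3) and (4), let $\varepsilon\to0$, and average over $z$. This gives
$$\mathbb E_x\Phi^2\le C\sqrt{\eta\,\mathbb E_x\Phi^2}+CN^{-1/2},$$
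and hence $\mathbb E_x\Phi^2\le C(\eta+N^{-1/2})$. Summing over a Hilbert–Schmidt orthonormal basis of Hermitian operators $V$ and using $\|\cdot\|_1\le d^{k/2}\|\cdot\|_2$ proves the lemma. ∎

## Appendix C: Proof of Lemma 5

We use the relation between Pauli weights and purities familiar from quantum weight enumerators [25].

Let $f_\tau(x)=\langle x|\tau|x\rangle$ and $u_\tau=q|\tau|/((q-1)N)$. The second moments of a Haar-random vector give
$$\mathbb E_x[f_\tau f_{\tau'}]=\frac{\delta_{\tau\tau'}}{(q+1)^{|\tau|}},\qquad\mathbb E_x[\nabla f_\tau\cdot\nabla f_{\tau'}]=\frac{2u_\tau\delta_{\tau\tau'}}{(q+1)^{|\tau|}} .$$
Replacing $x_c$ by a random orthogonal vector multiplies the mean of a traceless operator on that cell by $-1/(q-1)$. Thus $\mathbb E_{x'}f_\tau(x')=(1-u_\tau)f_\tau(x)$.

Fix $z$. For a Pauli string $\sigma$ on $A$, put $B_\sigma=U^\dagger(\sigma\otimes|z\rangle\langle z|)U$, so that $v_z^\dagger\sigma v_z=\sum_\tau\operatorname{Tr}(\tau B_\sigma)f_\tau$. For a function $\phi$, write
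$$[\phi(u)]_\sigma=\sum_\tau(q+1)^{-|\tau|}(\operatorname{Tr}\tau B_\sigma)^2\,\phi(u_\tau).$$
Then
$$\eta=\mathbb E_z\Big\{\frac1d\sum_{\sigma\ne\mathbb 1}[(1-u)^2]_\sigma+\frac2{d^2}[u(1-u)^2]_{\mathbb 1}\Big\}.\tag{5}$$

Let $\pi$ be the law of a random set $R$ that contains each cell independently with probability $1/(q+1)$. Define
$$W_\sigma(R)=\pi(R)\sum_{\operatorname{supp}\tau\subseteq R}(\operatorname{Tr}\tau B_\sigma)^2=\Big(\frac q{q+1}\Big)^N\|\operatorname{Tr}_{R^c}B_\sigma\|_2^2 .$$
With $\lambda=\exp(sq/((q-1)N))$, the binomial theorem gives
$$[e^{su}]_\sigma=\sum_RW_\sigma(R)\,\lambda^{|R|}\Big(1+\frac{1-\lambda}q\Big)^{N-|R|}.$$
Consider the logarithm of the factor multiplying $W_\sigma(R)$. Its first derivative at $s=0$ is
$$\delta_R=\frac{(q+1)|R|-N}{(q-1)N},\qquad|\delta_R|\le2,$$
and its second and third derivatives there are $O(1/N)$, uniformly in $R$ and $q$. For both polynomials $\phi$ in (5), we therefore have
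$$[\phi(u)]_\sigma=\sum_RW_\sigma(R)\big(\phi(\delta_R)+O(1/N)\big).$$

Next we replace large sets by their complements. We have $1-\delta_R=\delta_{R^c}$. Moreover, $\sum_\sigma B_\sigma^{\otimes2}$ equals $dB_{\mathbb 1}^{\otimes2}$ times the swap of the two copies, so $\sum_\sigma W_\sigma(R)=d\,W_{\mathbb 1}(R^c)$. Both polynomials vanish at $u=1$, and the second also vanishes at $u=0$. It follows that
$$\eta\le C\,\mathbb E_z\sum_{|R|\le N/2}\Big[\sum_{\sigma\ne\mathbb 1}W_\sigma(R)+\Big(|\delta_R|+\frac1N\Big)W_{\mathbb 1}(R)\Big].\tag{6}$$

For $|R|>\kappa N$, use $-B_{\mathbb 1}\le B_\sigma\le B_{\mathbb 1}$ and convexity to get $\mathbb E_zW_\sigma(R)\le d^2\,\mathbb E_y\operatorname{Tr}\rho_{y,R}^2$. These terms of (6) sum to at most $C\mathcal S_2$.

For $|R|\le\kappa N$, expand $W_\sigma$ in strings $\tau$. Only strings with $|\tau|\le\kappa N$ occur, and for each we extend the sum to all $R\supseteq\operatorname{supp}\tau$. This event has $\pi$-probability $(q+1)^{-|\tau|}$. Conditioned on it, $\delta_R$ has mean $u_\tau$ and variance at most $2/N$, so $|\delta_R|+1/N$ has mean at most $C2^{|\tau|}N^{-1/2}$. Finally,
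$$\mathbb E_z\sum_\sigma(\operatorname{Tr}\tau B_\sigma)^2=d^2\theta(\tau),\qquad\mathbb E_z\sum_{\sigma\ne\mathbb 1}(\operatorname{Tr}\tau B_\sigma)^2=d^2\theta'(\tau).$$
These terms thus sum to at most $C\mathcal S_1$. ∎

## Appendix D: Proof of Lemma 6

Up to a phase, every Pauli string is a unique monomial $\gamma_I=\prod_{\mu\in I}\gamma_\mu$ with $I\subseteq\{1,\dots,2n\}$. We have $U\gamma_IU^\dagger=\sum_{|J|=|I|}\det(O_{J,I})\gamma_J$. Call $J$ *readable* if, at each site outside $A$, it contains both modes or neither. These are exactly the $J$ for which $\gamma_J$ is diagonal outside $A$, so
$$\theta(\gamma_I)=\sum_{J\text{ readable},\ |J|=|I|}\det(O_{J,I})^2 .\tag{7}$$
Only sets $J$ containing a mode of $A$ contribute to $\theta'$. Complementary minors of $O$ agree up to sign, so $\theta(\gamma_{I^c})=\theta(\gamma_I)$. We therefore write each string as $\tau\propto\gamma_I$ or $\tau\propto\gamma_{I^c}$ with $\ell=|I|\le n$, and call $\ell$ its *degree*.

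Put $r_\nu=\sum_{\mu\in I}O_{\nu\mu}^2\le1$ and $\bar r_j=r_{2j-1}+r_{2j}=(P1_I)_j$. By (1),
$$\sum_j\bar r_j=\ell,\qquad\sum_j\bar r_j^2\le\frac{\ell^2}n+\frac{\zeta\ell}K .\tag{8}$$

### 1. Covariance matrices and the sum $\mathcal S_2$

Label basis states by $y\in\{\pm1\}^n$, and let $o_\nu$ be the $\nu$-th row of $O$, written as a column. The Gaussian state $U^\dagger|y\rangle$ has the antisymmetric orthogonal covariance matrix
$$G=\sum_jy_j\big(o_{2j-1}o_{2j}^T-o_{2j}o_{2j-1}^T\big).$$
Write $\|G_{I,I^c}\|_2^2=y^TQy$. For arbitrary real $y$ we have $\|G_{I,I^c}\|_2^2\le\frac12\|G\|_2^2=|y|^2$, so $0\le Q\le\mathbb 1$.

The inner products of $o_{2j-1}$ and $o_{2j}$ over $I$ and over $I^c$ are opposite. Hence
$$Q_{jj}\ge r_{2j-1}(1-r_{2j})+r_{2j}(1-r_{2j-1})\ge\bar r_j-\bar r_j^2/2 .$$
For $|I|=\ell\le n$, Eq. (8) gives $\operatorname{Tr}Q\ge0.49\,\ell$, and Lemma 9 yields
$$\mathbb E_y\exp\big(-\tfrac1{16}\|G_{I,I^c}\|_2^2\big)\le e^{-\ell/70}.\tag{9}$$

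Now let $R$ consist of $r\le N/2$ cells, let $I$ be the set of its $2br$ modes, and put $\rho=\rho_{y,R}$. Let $\tilde\rho$ be the average of $\rho$ under conjugation by the $2^r$ products of cell parities $Z^{\otimes b}$. Then $\rho\le2^r\tilde\rho$. A Pauli string that survives this average has an even number of modes in each cell, so it is $\gamma_J$ with $J\subseteq I$. Wick's theorem gives $|\langle\gamma_J\rangle|^2=\det G_{J,J}$. Therefore
$$\operatorname{Tr}\rho^2\le2^r\operatorname{Tr}\rho\tilde\rho\le2^rq^{-r}\det(\mathbb 1+G_{I,I})=2^r\prod_{m=1}^{br}\frac{1+a_m^2}2\le2^re^{-\|G_{I,I^c}\|_2^2/4},$$
where $\pm ia_m$ are the eigenvalues of $G_{I,I}$. The last step uses $\|G_{I,I}\|_2^2+\|G_{I,I^c}\|_2^2=|I|$.

For $r>\kappa N$ we have $\binom Nr\le(e/\kappa)^r$. Since $b\ge620>35\ln(4e/\kappa)$, Eq. (9) gives
$$\mathcal S_2\le\sum_{r>\kappa N}\big(2e\,\kappa^{-1}e^{-b/35}\big)^r\le2^{1-\kappa N}.$$

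It remains to bound $\mathcal S_1$, which we split into three ranges of the degree.

### 2. Large degree: $\ell>\zeta n$

Every string that is diagonal outside $A$ is, up to a phase, uniquely a product of a diagonal string and a monomial $\gamma_L$ with $L\subseteq\{2j:j\in A\}$. Thus
$$\theta(\gamma_I)=\sum_L\mathbb E_y\,\big|\langle y|\gamma_LU\gamma_IU^\dagger|y\rangle\big|^2 .$$
By Wick's theorem, each squared modulus equals $|\det\Lambda|$, where $\Lambda$ is the antisymmetric matrix of two-point functions of the $|L|+\ell$ factors. Its $I$-block is $iG_{I,I}$. The at most $N_A$ other rows have bounded norm, because $\sum_\nu|\langle y|\gamma_{2j}\gamma_\nu|y\rangle|^2=2$ and $O$ is orthogonal. Applying $s\le e^{(s^2-1)/2}$ to the singular values gives
$$|\det\Lambda|\le C\,e^{-\|G_{I,I^c}\|_2^2/2}.$$
By (9), $\theta(\gamma_I)\le Ce^{-\zeta n/70}$. On the other hand,
$$\sum_{|\tau|\le\kappa N}(2/q)^{|\tau|}\le\sum_{s\le\kappa N}\binom Ns(2q)^s\le(2eq/\kappa)^{\kappa N}\le e^{\kappa n}.$$
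As $\zeta=256\kappa$, this range contributes at most $Ce^{-2\kappa n}$.

### 3. Clusters

For the two other ranges we must count strings, including their Jordan–Wigner tails. Let $\tau\propto\gamma_I$ or $\gamma_{I^c}$, and call the elements of $I$ *legs*. A cell is *vacant* if it has no leg and $\tau$ acts trivially on it. A *cluster* is a maximal run of non-vacant cells. It is a *boundary* cluster if it contains the first or last cell, and an *inner* cluster otherwise.

On a cell without legs, $\tau$ acts as $\mathbb 1$ or $Z^{\otimes b}$, according to the parity of the number of legs to its right. This has two consequences.

- Every inner cluster has an even, positive number of legs.
- If $\tau\propto\gamma_{I^c}\propto\gamma_IZ_1\cdots Z_n$ and $I\ne\emptyset$, then the last leg lies in a boundary cluster.

The *shape* of a cluster is the sequence of leg patterns in its cells. A non-vacant cell belongs to the support of $\tau$, except possibly when all its $2b$ modes are legs. Give such a full cell weight 1, give every other cell of a cluster weight $2/q$, and let the weight of a shape be the product. Then $(2/q)^{|\tau|}$ is at most the product of the weights of its clusters.

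The sum over patterns in one cell, with a factor $1/4$ per leg, is at most $\beta=2(25/32)^b+16^{-b}$. Hence
$$\alpha:=\sum_{\text{shapes}}\text{weight}\cdot4^{-\#\text{legs}}\le\frac\beta{1-\beta}\le\frac\zeta2 .\tag{10}$$
At most one inner cluster starts in each cell, and it has at least two legs. For $0<s\le1/4$ it follows that
$$\sum_I\Big[(2/q)^{|\gamma_I|}+(2/q)^{|\gamma_{I^c}|}\Big]s^{|I|}\le2(1+\alpha)^2(1+16\alpha s^2)^N .\tag{11}$$

### 4. Intermediate degree: $\zeta n/K<\ell\le\zeta n$

Hadamard's inequality gives $\det(O_{J,I})^2\le\prod_{\nu\in J}r_\nu$. A readable $J$ consists of some modes of $A$ and $m$ complete sites outside $A$, where $\ell/2-N_A\le m\le\ell/2$. In this range, (8) implies $\sum_jr_{2j-1}r_{2j}\le\ell^2/2n$. So
$$\theta(\gamma_I)\le4^{N_A}\max_m\frac{(\ell^2/2n)^m}{m!}\le CK^{N_A}\Big(\frac{e\ell}n\Big)^{\ell/2}.$$
Apply (11) with $s^2=4e\ell/n$. The strings of degree $\ell$ contribute at most
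$$CK^{N_A}2^{-\ell}e^{64e\alpha\ell}\le CK^{N_A}e^{-\ell/2}.$$
The whole range contributes at most $CK^{N_A}e^{-\zeta n/2K}\le CK^{N_A+1}/n$.

### 5. Small degree: $\ell\le\zeta n/K$

In degree 0, the identity contributes $N^{-1/2}$, and $Z_1\cdots Z_n$ does not occur in $\mathcal S_1$. Assume from now on that $\ell\ge1$, so that $K/n\le\zeta$.

Put $\Omega=P^TP$ and $f_\mu=\sum_{j\in A}P_{j\mu}$. By (1) and the row and column sums of $P$,
$$\Omega_{\mu\nu}\le\frac Kn,\qquad\sum_\nu\Omega_{\mu\nu}=2,\qquad f_\mu\le N_A\sqrt{\frac Kn},\qquad\sum_\mu f_\mu=2N_A .\tag{12}$$
Apply Lemma 8 to (7) and expand the permanents. Each leg is either sent into $A$ or shares its destination site with exactly one other leg. Hence
$$\theta(\gamma_I)\le e^\ell\sum_{\substack{I_0\subseteq I\\|I_0|\le2N_A}}\ \prod_{\mu\in I_0}f_\mu\sum_{\text{pairings of }I\setminus I_0}\ \prod_{\{\mu,\nu\}}\Omega_{\mu\nu}.\tag{13}$$

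Call a term *marked* if $I_0\ne\emptyset$ or if some boundary cluster has a leg. The marked terms alone bound $\theta'(\tau)$. For $\tau\propto\gamma_I$ this follows from the remark after (7). For $\tau\propto\gamma_{I^c}$, all terms are marked.

*Sum over positions.* Fix the boundary shapes, an ordered list of $v$ inner shapes, the subset $I_0$, and a pairing of the remaining $2m$ legs. Thus $\ell=2m+|I_0|$. Form a multigraph whose vertices are the inner clusters and one root, which carries all legs of the boundary clusters. Each pair gives an $\Omega$-edge. Each leg in $I_0$ gives an $f$-edge to the root.

Let $c$ be the number of components that do not contain the root. Choose a spanning forest. It has $v-c$ edges, of which $s$, say, are $f$-edges.

Sum over the positions of the inner clusters, ignoring the constraint that they do not overlap. Bound each edge outside the forest by its maximum in (12). Then sum from the leaves inwards, using the two sum rules in (12). Each component without the root leaves a final factor of at most $n$. Outside the forest there are $m-(v-c-s)$ edges of type $\Omega$ and $|I_0|-s$ of type $f$. The result is therefore at most
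$$C\,2^vK^c\,(K/n)^{\chi+s/2},\qquad\chi=\ell/2-v\ge0 .$$
If a boundary cluster has a leg, then $\chi\ge1/2$. For any other marked term, an $f$-edge joins an inner cluster to the root, and we choose the forest so that $s\ge1$.

*Sum over pairings.* Fix a reference pairing of the $2m$ legs in which each inner cluster disjoint from $I_0$ is paired within itself. Every component without the root contains a cycle of the union of the two pairings. Adding one pair at a time shows that the sum of $K^{\#\text{cycles}}$ over all pairings is $\prod_{i=0}^{m-1}(K+2i)$. Thus
$$\sum_{\text{pairings}}K^c\le\prod_{i=0}^{m-1}(K+2i)\le2^{K/2}\,4^m\,m! ,$$
where the last step uses the power series of $(1-w)^{-K/2}$ at $w=1/2$.

*Sum over shapes.* Each string is counted $v!$ times by the ordered lists, and $m!/v!\le\ell^\chi$. There are at most $2^\ell$ choices of $I_0$, and $e^\ell2^\ell4^m2^v\le16^\ell$. A given list of shapes therefore contributes at most the product of its weights times
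$$C\,2^{K/2}\,16^\ell\,(\ell K/n)^\chi\le C\,2^{K/2}\,8^{-\ell}\zeta^{-v}.$$
Here we used $\ell K/n\le\zeta$ and $16\sqrt\zeta=1/8$. For marked terms, $\chi\ge1/2$ or $s\ge1$ improves this bound by a factor $\sqrt{\ell K/(\zeta n)}\le C2^\ell\sqrt{K/n}$.

By (10), the sum over all lists of their weights times $4^{-\ell}\zeta^{-v}$ is at most $(1+\alpha)^2\sum_v(\alpha/\zeta)^v\le C$. The small degrees thus contribute at most
$$C\,2^{K/2}\big(\sqrt{K/n}+N^{-1/2}\big).$$
Adding the three ranges gives $\mathcal S_1\le C2^Kn^{-1/2}$. ∎

## Appendix E: Proof of Lemma 7

Let $u=e^{-it\mathsf A}$, where $\mathsf A$ is the adjacency matrix of the path with $m$ vertices. For $H_{\rm XX}$, the Jordan–Wigner transformation gives $P_{j,2i-1}=P_{j,2i}=|u_{ji}|^2$ with $m=n$. For $H_{\rm Is}=-\frac i2\sum_\mu\gamma_\mu\gamma_{\mu+1}$, it gives $O_{\nu\mu}^2=|u_{\nu\mu}|^2$ with $m=2n$. It therefore suffices to prove both estimates for the $m\times m$ matrix $\Pi_{ij}=|u_{ij}|^2$, with $\mathsf E/m$ in place of $\mathsf E/n$.

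Put $L=m+1$ and $s_a=\sin(\pi a/2L)$. Diagonalizing $\mathsf A$ gives
$$u_{ij}=\phi(i-j)-\phi(i+j),\qquad\phi(r)=\frac1{2L}\sum_{p\in\mathbb Z_{2L}}e^{i\pi pr/L-2it\cos(\pi p/L)} .$$
The Fourier coefficients of $|\phi|^2$ on $\mathbb Z_{2L}$ are
$$\Lambda_a=\frac1{2L}\sum_pe^{4it\,s_as_{2p+a}},\qquad0\le a<2L .$$

*First estimate.* For every $j$,
$$\sum_i\Pi_{ij}^2\le16\sum_r|\phi(r)|^4=\frac8L\sum_a|\Lambda_a|^2 .$$
The function $4L^2\sum_a|\Lambda_a|^2$ is a sum of exponentials in $t$ with frequencies $8s_as_{p-p'}s_{p+p'+a+L}$. The map from $(a,p,p')$ to these three indices modulo $2L$ is two-to-one, and $|s_a|\ge|a|/L$ for $|a|\le L$. So the number of frequencies of modulus at most $1/T$ is at most
$$2\,\#\big\{(a_1,a_2,a_3)\in\mathbb Z^3:\ |a_i|\le L,\ |a_1a_2a_3|\le L^3/T\big\}\le C\Big(L^2+\frac{L^3\ln^2L}T\Big)\le CL^2 .$$
Lemma 10 gives $\mathbb E_t\sum_a|\Lambda_a|^2\le C$, as required.

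*Second estimate.* We have
$$\Pi_{ij}=|\phi(i-j)|^2+|\phi(i+j)|^2-2\operatorname{Re}\Xi_{ij},\qquad\Xi_{ij}=\phi(i-j)\overline{\phi(i+j)} .$$
Regard the three terms as submatrices of matrices indexed by $\mathbb Z_{2L}$. The first two of those are circulant up to a reflection, so
$$\|\Pi-\mathsf E/m\|\le\frac1L+2\max_{a\ne0}|\Lambda_a|+2\|\Xi\| .\tag{14}$$

In the Fourier basis, $\Xi$ has entries $L^{-1}\cos(4ts_as_{a'})$ for $a\equiv a'\pmod2$, and zero otherwise. Its norm is thus at most that of the matrix $L^{-1}e^{4its_as_{a'}}$. Bounding the latter by its Schatten 4-norm gives
$$\|\Xi\|^4\le L^{-4}\sum_{a_1,\dots,a_4}e^{4it(s_{a_1}-s_{a_2})(s_{a_3}-s_{a_4})}.$$
If a frequency here has modulus at most $1/T$, then one of the two differences has modulus at most $T^{-1/2}$. An interval of length $2T^{-1/2}$ contains $s_a$ for at most $C(1+LT^{-1/4})$ values of $a$. Lemma 10 gives $\mathbb E_t\|\Xi\|^4\le CL^{-1/4}$.

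Finally, fix $a\ne0$ and put $w=4s_at$. The Jacobi–Anger expansion gives $\Lambda_a=\sum_{l\in\mathbb Z}(-1)^{la}J_{2Ll}(w)$. For integers $\nu\ge0$, the Bessel functions obey $|J_\nu(w)|\le w^{-1/3}$ [26]. They also obey $|J_\nu(w)|\le(w/2)^\nu/\nu!$, which is at most $2^{-\nu}$ when $\nu\ge3w$. Hence
$$|\Lambda_a|\le C\big(w^{-1/3}+w^{2/3}/L\big)\qquad(w\ge1),$$
and $|\Lambda_a|\le1$ always. The average of $|\Lambda_a|^4$ over $w\in[0,S]$ is therefore at most $C(1/S+S^{8/3}/L^4)$.

Apply the last statement of Lemma 10 with $S=\min\{4s_aT,L^{12/11}\}$ and sum over $a$:
$$\mathbb E_t\max_{a\ne0}|\Lambda_a|^4\le C\sum_{a\ne0}\Big(\frac1{s_aT}+L^{-12/11}\Big)\le C\Big(\frac{L\ln L}T+L^{-1/11}\Big)\le\frac C{\ln n}.$$
Inserting these bounds into (14) completes the proof. ∎

## Appendix F: Proof of Proposition 2

*First moment.* A Pauli string $\sigma\ne\mathbb 1$ on $A$ is proportional to $\gamma_J$ with $\emptyset\ne J\subseteq\{1,\dots,8\}$, and
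$$\mathbb E_x\langle x|U^\dagger\sigma U|x\rangle^2=\sum_{|I|=|J|}3^{-|\gamma_I|}\det(O_{J,I})^2 .$$
The squared minors define a determinantal probability distribution on $I$. With $f_\mu=\sum_{j\in A}P_{j\mu}$, it satisfies $\Pr[\mu\in I]\le f_\mu$ and $\Pr[\mu,\nu\in I]\le f_\mu f_\nu$ for $\mu\ne\nu$.

Suppose that $|\gamma_I|<r$. Because of the Jordan–Wigner tail, either the two largest elements of $I$ differ by at most $2r+2$, or $I=\{\mu\}$ with $\mu\le2r+2$. Since $\sum_\mu f_\mu=8$, the sum above is at most $3^{-r}+Cr\max_\mu f_\mu$. Lemma 7 gives $\mathbb E_t\max_\mu f_\mu\le Cn^{-1/2}$. Taking $r=\lceil\ln n\rceil$ proves the first claim.

*Second moment.* First let $|x\rangle\propto\bigotimes_j(|0\rangle+a_j|1\rangle)$. Put $a_0=1$, and let $\mathsf M$ be the antisymmetric matrix with $\mathsf M_{ij}=a_ia_j$ for $0\le i<j\le n$. The amplitude of the basis state with occupied set $S$ is proportional to the Pfaffian of $\mathsf M$ restricted to $S$ if $|S|$ is even, and to $\{0\}\cup S$ if $|S|$ is odd.

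The XX evolution preserves this form. It replaces $\mathsf M$ by $(1\oplus u')\mathsf M(1\oplus u')^T$, where $u'$ is the one-particle propagator.

Fix $z$. Let $S_0$ be its occupied set, with the index 0 added if needed to make $|S_0|$ even. The even-weight components of $v=v_z$ are proportional to the Pfaffians on $S_0\cup S'$, for even sets $S'\subseteq A$. Taking the Schur complement of the block $S_0$ and expanding a $4\times4$ Pfaffian gives
$$v_{0000}v_{1111}-v_{1100}v_{0011}+v_{1010}v_{0101}-v_{1001}v_{0110}=0 .$$
By continuity, this also holds when that block is singular, and for all single-spin product states.

Hence every $v_z^{\otimes2}$ is orthogonal to one fixed unit vector in the symmetric subspace of $\mathbb C^{16}\otimes\mathbb C^{16}$, which has dimension 136. That vector has weight $0$ in $M^{(2)}$ and weight $1/136$ in $M^{(2)}_{\rm Haar}$. ∎
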